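\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\DD}{\mathsf{D}}

\begin{document}
\title{Noisy DPC under Fading: Exact Capacity in Explicit Regimes and Application to a Cognitive Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A channel with Gaussian noise of power $N_0$ is also disturbed by Gaussian interference of power $Q$, which the transmitter and the receiver observe in Gaussian noise of powers $N_1$ and $N_2$. Peng and Rajan found its capacity for constant parameters. We let the signal gain, the interference gain and $N_2$ follow a stationary ergodic process known only to the receiver. We prove that the capacity equals the best Gaussian dirty paper coding (DPC) rate whenever the optimizer passes a test on $2\times2$ matrices. The test is passed (i) for all sufficiently small fluctuations around a constant channel; (ii) for unit gains and any law of $N_2$, if $Q^2/(Q+N_1)\le4N_0$; and (iii) above an explicit transmit power, for constant $N_2$ and a common gain on signal and interference that is bounded away from zero and infinity. Some restriction is necessary: for constant $N_2>0$ and a common Rayleigh gain, Gaussian DPC is strictly suboptimal. We then treat a cognitive channel with a fading cross gain.
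\end{abstract}

\section{INTRODUCTION}

Suppose that the $i$th received symbol is
\begin{equation}
Y_i=h_{1,i}X_i+h_{2,i}S_i+Z_{0,i},
\label{eq:chan}
\end{equation}
where the input has power $P$, and $\mathbf S$ and $\mathbf Z_0$ are white Gaussian sequences of powers $Q$ and $N_0$. The transmitter sees $\mathbf S$ in advance, in noise of power $N_1$. The receiver sees it in noise of power $N_2$. For unit gains and constant $N_2$, Peng and Rajan~\cite{PR} showed that the capacity is
\begin{equation}
C\Big(\frac{P}{\mu Q+N_0}\Big),\qquad \mu=\frac1{1+Q/N_1+Q/N_2},
\label{eq:PR}
\end{equation}
where $C(x)=\frac12\log(1+x)$.

Their encoder is tuned to the gains and to $N_2$. On a wireless link these quantities vary, and often only the receiver can track them. One encoder must then serve all channel states. The converse of~\cite{PR}, which hands the transmitter's observation to the receiver, does not account for this loss.

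We give a converse that does. Under a condition stated in Sec.~\ref{sec:cap}, it shows that the capacity is the maximum of an explicit function of three real parameters, and (\ref{eq:PR}) is the case without fading. In Sec.~\ref{sec:special} we verify the condition for several families of channels. We also find channels on which the formula is strictly below capacity. For these, and for the channels that neither result covers, we do not determine the capacity.

Sec.~\ref{sec:cog} turns to a secondary link whose transmitter overhears a primary user but does not know the fading cross gain. With symmetric fading below a threshold, the overheard signal is worthless at every transmit power. With perfect overhearing and bounded fading whose contribution to the interference power is below the noise level, Gaussian DPC is exactly optimal at all sufficiently high powers.

\section{Noisy Dirty Paper Coding with Fading}

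\subsection{System Model}

The observations are $M_{1,i}=S_i+Z_{1,i}$ and $M_{2,i}=S_i+Z_{2,i}$, with $Z_{1,i}\sim\mathcal N(0,N_1)$ and $Z_{2,i}\sim\mathcal N(0,N_{2,i})$. The \emph{state} $H_i=(h_{1,i},h_{2,i},N_{2,i})$ is stationary and ergodic, so both i.i.d.\ fading and fading with memory are allowed. Given $\mathbf H$, the message and all the variables $S_i,Z_{0,i},Z_{1,i},Z_{2,i}$ are independent, with the stated laws. We assume
\[
0<P,Q,N_0<\infty,\quad 0\le N_1<\infty,\quad 0\le N_2\le\infty,\quad N_1+N_2>0,\quad h_1\ne0,\quad \E h_1^2<\infty .
\]
The value $N_2=\infty$ means that the receiver has no observation.

The encoder maps a uniform message $W$ and $\mathbf M_1$ to $\mathbf X$, with $\|\mathbf X\|^2\le nP$. The decoder sees $(\mathbf Y,\mathbf M_2,\mathbf H)$. We write $\mathcal C$ for the capacity. Logarithms are natural.

Put $V=\E[S|M_1]$, $Q_1=\Var V=Q^2/(Q+N_1)$ and $r=Q-Q_1$. The receiver may replace $Y$ by $(Y-h_2\frac r{r+N_2}M_2)/h_1$. Its observation then becomes
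\begin{equation}
O=(X+aV+Z',\;V+Z''),\qquad a=\frac{h_2}{h_1}\frac{N_2}{r+N_2}.
\label{eq:O}
\end{equation}
Given $H$, the noises $Z'$ and $Z''$ are Gaussian, independent of each other and of all the encoder's variables. Their variances are
\[
N=(N_0+h_2^2\mu Q)/h_1^2\quad\text{and}\quad r+N_2 .
\]
Finally, $q=\Var(V|M_2,H)$ satisfies $1/q=1/Q_1+1/(r+N_2)$. The quantities $a$, $N$ and $q$ are functions of $H$.

\subsection{Related Work}

Formula (\ref{eq:PR}) extends Costa's theorem~\cite{Costa}, which evaluates the Gel'fand--Pinsker expression $\max\{I(U;Y)-I(U;S)\}$~\cite{GP}. That expression still gives the capacity under i.i.d.\ fading. The difficulty is to find the maximizing $U$.

Bennatan and Burshtein~\cite{BB} restricted $U$ to be linear in the input and the interference, and showed that Gaussian laws are best in that class. Zhang, Kotagiri and Laneman~\cite{ZKL} studied such schemes for a common gain. Our achievable rate is of this known type. Bounds within a constant gap were obtained by Rini and Shamai~\cite{RS} for certain laws of the interference gain, and by Hindy and Nosratinia~\cite{HN} for a common gain. Grover and Sahai~\cite{GS} showed that an unknown phase sharply limits the use of a known primary signal. These works give bounds or asymptotic results, whereas the converse below is exact at finite power.

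Three earlier ideas enter the proof. Khisti \emph{et al.}~\cite{KELW} bounded the rate of a DPC problem with two receivers by correlating their noises. A genie that reveals nothing to the optimal Gaussian scheme comes from work on the interference channel~\cite{AV,MK,SKC}. Lemma~\ref{lem:BL} is a known Gaussian Brascamp--Lieb inequality, which we prove by the semigroup method of~\cite{CLL,CC}. The new step is to choose the genie so that, once it is given, all fading states become noisy views of one two-dimensional vector.

\subsection{Channel Capacity}\label{sec:cap}

A \emph{test channel} is a triple $(g,\sigma,\theta)$ with $\sigma>0$. It defines
\[
X=gV+\tilde X,\qquad U=X+\theta V=\tilde X+\alpha V,\qquad \alpha=g+\theta,
\]
where $\tilde X\sim\mathcal N(0,\sigma^2)$ is independent of $V$. Let $\Gamma$ be the resulting law of $(U,V,O,H)$. The inverse covariance matrix of $(U,V)$ is
\[
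K_0=\begin{pmatrix}\sigma^{-2}&-\alpha\sigma^{-2}\\-\alpha\sigma^{-2}&\alpha^2\sigma^{-2}+Q_1^{-1}\end{pmatrix}.
\]
Given $(O,H)$ it becomes
\begin{equation}
K=K_0+\frac1N\begin{pmatrix}1&a-\theta\\a-\theta&(a-\theta)^2\end{pmatrix}
+\begin{pmatrix}0&0\\0&q^{-1}-Q_1^{-1}\end{pmatrix}
=:\begin{pmatrix}p+\epsilon^2/v&\epsilon/v\\ \epsilon/v&1/v\end{pmatrix}.
\label{eq:K}
\end{equation}
This defines three functions $p,\epsilon,v$ of $H$. Here $1/p=\Var(U|O,H)$ and $v=\Var(V|U,O,H)$, and $-\epsilon$ is the coefficient of $U$ in $\E[V|U,O,H]$.

The rate of the test channel is $R=I(U;O|H)-I(U;V)=\frac12\E\log(\sigma^2p)$. Since $K_{11}/p=1+K_{12}^2/\det K$,
\begin{equation}
R=\E\,C\Big(\frac{\sigma^2}N\Big)-\E\,C(\ell),\qquad
\ell=\frac{q\,[\alpha(\sigma^2+N)-(a+g)\sigma^2]^2}{\sigma^2N\,[N+\sigma^2+q(a+g)^2]}.
\label{eq:R}
\end{equation}
Define the \emph{Gaussian DPC rate}
\[
R^*=\max\{R:\ g^2Q_1+\sigma^2\le P\}.
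\]
The maximum exists. Indeed, $R>0$ at $g=\theta=0$, $R\le\E C(\sigma^2/N)$ excludes small $\sigma$, and $R\to-\infty$ as $|\theta|\to\infty$ by Fatou's lemma.

We may also regard $R$ as a function of $\theta$ and of $s=(\E X^2,\E XV)$. The feasible moments form the convex set $\mathcal K=\{s:s_2^2/Q_1\le s_1\le P\}$. The function $R$ is differentiable where $\sigma>0$. For this, note that the $s$-derivatives of $\log p$ are locally bounded, uniformly in $H$, and that $\frac12\partial_\theta\log p=\epsilon$, where $\epsilon^2\le(\sigma^{-2}+1/N)Q_1$ is integrable.

A feasible test channel is \emph{stationary} if
\begin{equation}
\E\epsilon=0\quad\text{and}\quad\nabla_sR\cdot(s'-s)\le0\ \text{ for all }s'\in\mathcal K.
\label{eq:stat}
\end{equation}
Every maximizer is stationary. A test channel is \emph{admissible} if there are constants $\underline p<\bar p$ and $\bar v$, and a function $w$ of $H$, such that almost surely $\underline p\le p\le\bar p$, $0<w\le\min(v,\bar v)$, and
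\begin{align}
&\diag(\underline p,1/\bar v)\succeq K_0,\tag{A1}\\
&\epsilon^2\le\min\{(p-\underline p)(\bar v-w),\ (\bar p-p)w\},\tag{A2}\\
&\frac{\E p-\underline p}{\bar p-\underline p}+\frac{\E w}{\bar v}\ge1.\tag{A3}
\end{align}

\begin{thm}\label{thm:main}
For the channel (\ref{eq:chan}), $\mathcal C\ge R^*$. Moreover:

(a) If some stationary test channel is admissible, then its rate is $R^*$, and $\mathcal C=R^*$.

(b) If some maximizer has $\sigma^2p<1$ with positive probability, then $\mathcal C>R^*$.
\end{thm}

\emph{Remark:} If $H$ is constant, then $g=0$, $\sigma^2=P$, $\theta=aP/(P+N)$ gives $\ell=0$. This test channel is admissible (see Corollary~\ref{cor:local}), and we recover (\ref{eq:PR}). In general, $R^*$ is strictly below the average $\E C(P/N)$ of the fixed-state capacities unless $a/(P+N)$ is constant. In case (a) the capacity depends only on the marginal law of $H$, and not on the memory of the fading.

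\begin{lem}\label{lem:BL}
Let $\nu$ be the standard Gaussian law on $\mathbb R^k$. Let $\mathbf J$ be a random vector, $\mathbf Z\sim\nu$, and $B$ a random symmetric matrix, all independent. Suppose that $0\preceq B\preceq\mathbf I$ and $\E B\preceq\omega\mathbf I$. Then $\mathbf T=B^{1/2}\mathbf J+(\mathbf I-B)^{1/2}\mathbf Z$ satisfies
\[
\E_B D(P_{\mathbf T|B}\|\nu)\le\omega D(P_{\mathbf J}\|\nu).
\]
\end{lem}

\emph{Proof:} Run the Ornstein--Uhlenbeck flow on $\mathbf J$ and on $\mathbf T$. The flow commutes with the channel from $\mathbf J$ to $\mathbf T$. If $\mathbf J_t$ has density $f$ relative to $\nu$, then given $B$ the density of $\mathbf T_t$ is $y\mapsto\E f(B^{1/2}y+(\mathbf I-B)^{1/2}\mathbf Z)$. By the Cauchy--Schwarz inequality, the Fisher information of $\mathbf T_t$ relative to $\nu$ is at most $\E\|B^{1/2}\nabla\log f(\mathbf J_t)\|^2$. Its average over $B$ is therefore at most $\omega$ times that of $\mathbf J_t$. Relative entropy is the integral of relative Fisher information over $t>0$. \hfill$\square$

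\emph{Proof of the outer bound in Theorem~\ref{thm:main}(a):} Fix a stationary admissible test channel, with rate $R$ and moments $s$. Put $L=\bar p-\underline p$.

1) \emph{A stronger receiver.} By (A1), the matrix $F=\diag(\underline p,1/\bar v)-K_0$ is positive semidefinite. The genie is
\[
G=F^{1/2}(U,V)^{\mathsf T}+Z_G .
\]
Here $Z_G$, and $Z_J$ and $Z_T$ below, are independent standard Gaussian noises. Under $\Gamma$ and given $G$, the variables $U$ and $V$ are independent, with variances $1/\underline p$ and $\bar v$. Define
\[
J=\begin{pmatrix}\sqrt L\,U+Z_J\\ (V-\E_\Gamma[V|G])/\sqrt{\bar v}\end{pmatrix},\qquad
B=\begin{pmatrix}(p-\underline p)/L&\epsilon/\sqrt{L\bar v}\\ \epsilon/\sqrt{L\bar v}&1-w/\bar v\end{pmatrix},
\]
and $T=B^{1/2}J+(\mathbf I-B)^{1/2}Z_T$. Condition (A2) gives $0\preceq B\preceq\mathbf I$. Condition (A3) and $\E\epsilon=0$ give
\begin{equation}
\E B\preceq\omega\mathbf I,\qquad\omega=(\E p-\underline p)/L\le1.
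\label{eq:EB}
\end{equation}

Under $\Gamma$, given $(G,U,H)$, we have $T\sim\mathcal N(\sqrt L\,UB^{1/2}(1,0)^{\mathsf T},\mathbf I)$. Hence
\[
1/\Var(U|G,T,H)=\underline p+LB_{11}=p.
\]
Given also $T$, the variable $J_2$ has variance $1-B_{22}$, and the coefficient of $U$ in its mean is $-\sqrt LB_{12}$. So the inverse covariance of $(U,V)$ given $(G,T,H)$ is the right side of (\ref{eq:K}) with $w$ in place of $v$. It exceeds $K$ by
\[
(1/w-1/v)(\epsilon,1)^{\mathsf T}(\epsilon,1)\succeq0 .
\]
A linear Gaussian observation with a larger Fisher information matrix can simulate one with a smaller matrix, by a linear map and added noise~\cite{HT}. Thus $O$ can be generated from $(G,T,H)$ by a kernel that is valid for every value of $(U,V)$.

2) \emph{A relative entropy inequality.} Let $\Gamma^0$ be $\Gamma$ conditioned on $U=0$. Now let $(\mathbf U,\mathbf V)$ be \emph{any} pair of $n$-vectors with finite second moments, independent of $\mathbf H$. Generate $\mathbf O,\mathbf G,\mathbf J,\mathbf T$ from it symbol by symbol, as above. Write $\DD(\cdot)$ and $\DD(\cdot|\cdot)$ for relative entropy and conditional relative entropy with respect to the $n$-letter version of $\Gamma^0$. We claim that
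\begin{equation}
\DD(\mathbf O|\mathbf H)\le\DD(\mathbf V)+\tfrac12(\E p-\sigma^{-2})\,\E\|\mathbf U\|^2 .
\label{eq:key}
\end{equation}

Under $\Gamma^0$, each of $\mathbf J$ and $\mathbf T$ is standard Gaussian and independent of $(\mathbf G,\mathbf H)$. The block diagonal matrix with blocks $B(H_i)$ satisfies (\ref{eq:EB}), whatever the memory of $\mathbf H$. Let $\mathbf J_1$ and $\mathbf J_2$ collect the first and second components of $\mathbf J$. By data processing, and by Lemma~\ref{lem:BL} applied conditionally on $\mathbf G$,
\begin{align*}
\DD(\mathbf O|\mathbf H)&\le\DD(\mathbf G)+\DD(\mathbf T|\mathbf G,\mathbf H)\\
&\le\DD(\mathbf G)+\omega\DD(\mathbf J_2|\mathbf G)+\omega\DD(\mathbf J_1|\mathbf J_2,\mathbf G)\\
&\le\DD(\mathbf V)+\DD(\mathbf G|\mathbf V)+\omega\DD(\mathbf J_1|\mathbf V,\mathbf G).
\end{align*}
The last line uses $\omega\le1$ and the bijection between $(\mathbf G,\mathbf J_2)$ and $(\mathbf G,\mathbf V)$.

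By convexity, the last two terms can only increase if we also condition on $\mathbf U$. They then compare Gaussian laws that differ by a shift, so
\[
\DD(\mathbf G|\mathbf V)\le\tfrac12(\underline p-\sigma^{-2})\E\|\mathbf U\|^2,\qquad
\DD(\mathbf J_1|\mathbf V,\mathbf G)\le\tfrac12L\,\E\|\mathbf U\|^2 .
\]
Since $\underline p+\omega L=\E p$, this proves (\ref{eq:key}).

3) \emph{A bound in terms of second moments.} Let $(W,\mathbf X,\mathbf V)$ be any triple independent of $\mathbf H$, with $\mathbf V\sim\mathcal N(0,Q_1\mathbf I)$ and with finite average moments $s'=\frac1n(\E\|\mathbf X\|^2,\E\,\mathbf X\cdot\mathbf V)$. Put $\mathbf U=\mathbf X+\theta\mathbf V$ and $\hat U=\E_\Gamma[U|O,H]$. Bayes' rule gives
\[
\log\frac{\Gamma^0(O|H)}{\Gamma(O|H)}=\tfrac12\log(p\Var_\Gamma U)-\tfrac12p\hat U^2,\qquad
\log\frac{\Gamma^0(V)}{\Gamma(V)}=\tfrac12\log\frac{\Var_\Gamma U}{\sigma^2}-\frac{\alpha^2V^2}{2\sigma^2}.
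\]
Using $\Gamma$ as the reference output law, we also have
\begin{align*}
I(W;\mathbf O|\mathbf H)&\le\DD(\mathbf O|W,\mathbf H)+\sum_i\E\log\frac{\Gamma^0(O_i|H_i)}{\Gamma(O_i|H_i)},\\
I(W;\mathbf V)&=\DD(\mathbf V|W)+\sum_i\E\log\frac{\Gamma^0(V_i)}{\Gamma(V_i)}.
\end{align*}
Subtract, and apply (\ref{eq:key}) conditionally on $W$. The result is
\begin{equation}
I(W;\mathbf O|\mathbf H)-I(W;\mathbf V)\le n[R+\Lambda(s')],
\label{eq:affine}
\end{equation}
where
\[
\Lambda(s')=\frac1{2n}\sum_i\E\big[(p_i-\sigma^{-2})U_i^2-p_i\hat U_i^2+\alpha^2\sigma^{-2}V_i^2\big].
\]
Given $H_i$, the estimate $\hat U_i$ is a linear function of $(X_i,V_i)$ plus independent noise. Hence $\Lambda$ is an affine function of $s'$ alone. Also $\Lambda(s)=0$, because under $\Gamma$ both $\E[p(U^2-\hat U^2)]$ and $\sigma^{-2}\E[U^2-\alpha^2V^2]$ equal $1$.

4) \emph{Use of stationarity.} Apply (\ref{eq:affine}) with $n=1$ to the test channel with moments $s'$ and the same $\theta$, taking $W$ to be its auxiliary variable. We get $R(s',\theta)\le R+\Lambda(s')$ for all $s'$ near $s$, with equality at $s$. Therefore $\nabla\Lambda=\nabla_sR$, and (\ref{eq:stat}) gives $\Lambda\le0$ on $\mathcal K$.

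For a code, $I(W;\mathbf V)=0$ and $s'\in\mathcal K$. Thus $I(W;\mathbf O|\mathbf H)\le nR$, and Fano's inequality gives $\mathcal C\le R\le R^*$. \hfill$\square$

\subsection{Achievability of Capacity}

We use the binning scheme of~\cite{GP}, in a form that allows ergodic fading. Take any law of $(U,X,V)$ with $V\sim\mathcal N(0,Q_1)$ and $\E X^2\le P$. Suppose that $I_1=I(U;V)$ and $I_2=I(U;O|H)$ satisfy $I_1<I_2<\infty$. Let $\imath$ denote information density, and fix a small $\eta>0$.

\emph{Random codebook generation:}

Form $e^{n(I_2-I_1-4\eta)}$ cells. Fill each with $e^{n(I_1+2\eta)}$ codewords whose entries are drawn independently from the law of $U$.

\emph{Encoding:}

1) Scan cell $W$, accepting each codeword $\mathbf u$ with probability $\min\{1,e^{\imath(\mathbf u;\mathbf V)-n(I_1+\eta)}\}$. Let $\mathbf U$ be the first one accepted.

2) Draw $\mathbf X$ symbol by symbol from the law of $X$ given $(U,V)$. Send zero instead if nothing was accepted or if $\|\mathbf X\|^2>n(1+\eta)P$. Append $\lceil\eta n\rceil$ idle symbols.

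\emph{Decoding:}

Output the cell that contains a codeword with $\sum_i\imath(u_i;O_i|H_i)\ge n(I_2-\eta)$, if there is exactly one such cell.

\emph{Proof of achievability:}

Given $\mathbf V$, each trial succeeds with probability $z(\mathbf V)e^{-n(I_1+\eta)}$, where $z(\mathbf V)\le1$ tends to $1$ in probability by the law of large numbers. So some trial succeeds with probability tending to $1$. The law of the accepted codeword is within $1-z(\mathbf V)$ of the i.i.d.\ conditional law in total variation.

Hence the power test is passed with probability tending to $1$. By the ergodic theorem, so is the decoder's test for $\mathbf U$. The codewords in other cells are independent of the output, and each passes with probability at most $e^{-n(I_2-\eta)}$. Together they contribute at most $e^{-n\eta}$. Fixing the codebook and the encoder's randomness, and letting $\eta\to0$, gives $\mathcal C\ge I_2-I_1$. In particular $\mathcal C\ge R^*$, which completes part (a).

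For part (b), start from the given maximizer and merge distant values of $U$. Let $U'=U$ if $|U|\le u_0$, and $U'=|U|$ otherwise. Let $\Phi(x)$ be the conditional entropy of a uniform sign observed in Gaussian noise at SNR $x$. The function $\Phi$ decreases. It lies between the error probability of the sign and the binary entropy of that probability, so $\log\Phi(x)=-x/2+o(x)$.

Per unit of $U^2$, the observations $O$ and $V$ have SNRs $\beta=p-1/\Var U$ and $\beta_0=\sigma^{-2}-1/\Var U$. The chain rule gives
\[
I(U';O|H)-I(U';V)=R^*+\E\big[\big(\Phi(\beta U^2)-\Phi(\beta_0U^2)\big)\mathbf 1\{|U|>u_0\}\big].
\]
By assumption, there is $\delta>0$ such that $\beta\le\beta_0-\delta$ with probability at least $\delta$. For all large $|u|$ we have $\delta\,\Phi((\beta_0-\delta)u^2)>\Phi(\beta_0u^2)$. So the expectation is positive when $u_0$ is large, and $\mathcal C>R^*$. \hfill$\square$

\subsection{Special cases}\label{sec:special}

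\underline{Small fluctuations:} The admissible region contains a neighborhood of every constant channel.

\begin{cor}\label{cor:local}
Fix $P,Q,N_0,N_1$ and a nominal state. There is $\eta>0$ such that $\mathcal C=R^*$ whenever $(a,N,q)$ stays within $\eta$ of its nominal value.
\end{cor}

\emph{Proof:} By (\ref{eq:R}), the nominal channel has a unique maximizer, at which $\epsilon=0$ and $p=1/P+1/N$. Take $\underline p=1/P+1/(2N)$, $\bar p=1/P+5/(4N)$ and $w=\bar v/2$, with $\bar v$ small. All the admissibility inequalities are then strict.

As $\eta\to0$, the maximizers stay in a compact set on which $R$ converges uniformly. So they converge to the nominal maximizer, and the strict inequalities persist. \hfill$\square$

\underline{Receiver observation of random quality:} This is the channel of~\cite{PR}, except that the transmitter does not know how good the receiver's observation is, or whether it is available.

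\begin{cor}\label{cor:N2}
Let $h_1=h_2=1$, and let $N_2$ have any law.

(a) If $Q^2/(Q+N_1)\le4N_0$, then $\mathcal C=R^*$ for every $P$.

(b) If $\pi=\Pr[N_2<\infty]$ is less than $N_0/(N_0+r)$, then $\mathcal C=R^*$ for all sufficiently large $P$.
\end{cor}

\emph{Proof:} If $r=0$, then $R^*=C(P/N_0)$, which is the capacity without interference. Let $r>0$. Here $a\in[0,1]$ and $N=N_0+ra$.

We first locate a maximizer. Put $\tau=\sigma^2+N_0$. By (\ref{eq:R}), the best $\alpha$ for given $(g,\sigma)$ has the form $\alpha(b)=\sigma^2(b+g)/(\tau+rb)$ with $b\in[0,1]$. The bracket in the numerator of $\ell$ then equals $\sigma^2(b-a)(\tau-gr)/(\tau+rb)$. With $b$ and $\sigma$ fixed, replacing $g$ by $\min(|g|,\tau/r)$ increases neither $\ell$ nor the power. So some maximizer has $0\le g\le\tau/r$, and then $0\le\alpha\le\alpha(1)$.

Put $m=\alpha/\sigma^2$, $d=1-\theta$ and $c=m^2\sigma^2+1/Q_1$. The bounds on $\alpha$ say that $m=xd$ for some $x\in[0,1/(N_0+r)]$. Choose
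\[
\underline p=\sigma^{-2}+x,\qquad\bar p=\sigma^{-2}+1/N_0,\qquad1/\bar v=\bar c:=c+md,\qquad w=v .
\]
Then $\diag(\underline p,\bar c)=K_0+x(1,d)^{\mathsf T}(1,d)$, so (A1) holds.

The observations $Y$ and $M_2-\frac r{N_0+r}Y$ of $(U,V)$ have independent noises. Hence
\[
K=\diag(\underline p,\bar c)+y\,(1,d)^{\mathsf T}(1,d)+t\,(1,-\gamma)^{\mathsf T}(1,-\gamma),
\]
where
\[
y=\frac1{N_0+r}-x,\qquad\gamma=\theta+\frac{N_0}r,\qquad
0\le t=\frac1N-\frac1{N_0+r}\le k:=\frac1{N_0}-\frac1{N_0+r}.
\]
Thus $K-\diag(\underline p,\bar c)\succeq0$, which gives $p\ge\underline p$ and $v\le\bar v$. The determinant of this difference is $[(p-\underline p)(\bar v-v)-\epsilon^2]/(v\bar v)$. Also $p+\epsilon^2/v=K_{11}\le\bar p$. So (A2) holds.

Since $\bar p-\underline p=y+k$ and $\bar p-p=k-t+K_{12}^2v$, condition (A3) is equivalent to $\E[vf(t)]\ge0$, where
\[
f(t)=(y+k)\bar c-(k-t)(\bar c+yd^2+t\gamma^2)-(yd-t\gamma)^2 .
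\]
This function is affine in $t$, so we need only $f(t^*)\ge0$ for $t^*=\E[vt]/\E v$. The equation $\E\epsilon=0$ reads $yd=t^*\gamma$. Using also $k\gamma-yd=\theta/N_0+m$, we find
\[
f(t^*)=(y+t^*)\big[\bar c-(k-t^*)\gamma d\big]=(y+t^*)\Big[c-\frac{\theta(1-\theta)}{N_0}\Big].
\]
Part (a) follows from $c\ge1/Q_1$ and $\theta(1-\theta)\le1/4$.

For part (b), suppose that $c<\theta d/N_0$ along a sequence $P\to\infty$. Then $\theta,d\in(N_0/Q_1,1)$ and $m^2\sigma^2<1/(4N_0)$. Since $R^*\to\infty$, we have $\sigma\to\infty$ and so $m\to0$. The function $\epsilon(t)=K_{12}/K_{22}$ is monotone, and
\[
\epsilon(0)=\frac{d-m(N_0+r)}{c(N_0+r)+d^2}\ge\frac{N_0-o(1)}{N_0+\theta r},\qquad
-\epsilon(k)\le\frac{(\theta+mN_0)r}{N_0+\theta^2r}\le\frac{r+o(1)}{N_0+\theta r}.
\]
As $t=0$ with probability $1-\pi$, and $(1-\pi)N_0>\pi r$, we get $\E\epsilon>0$ for large $P$. This contradicts stationarity. \hfill$\square$

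\underline{Common fading of signal and interference:} Here the interference may be arbitrarily strong.

\begin{cor}\label{cor:common}
Let $h_1=h_2=h$, and let $N_2>0$ be constant, so that $N=\mu Q+N_0/h^2$.

(a) Suppose that $0<N_-\le N\le N_+<\infty$, and put $\kappa=N_+/N_-$. If $\kappa\le5/4$, or if $P\ge13\kappa^2N_+$, then $\mathcal C=R^*$.

(b) If $0$ is in the support of $h$, then $\mathcal C>R^*$ for every $P$.
\end{cor}

Thus, for a bounded common gain, Gaussian DPC is optimal at all large powers if and only if the gain is bounded away from zero.

\emph{Proof:} Take a maximizer. The quantities $a>0$ and $q$ are constant. Put $t=1/N$, $d=a-\theta$, $m=\alpha/\sigma^2$ and $c=m^2\sigma^2+1/q$. The equation $\E\epsilon=0$ reads $m=t^*d$, where $t^*=\E[vt]/\E v$.

(a) The test channel $g=0$, $\sigma^2=P$, $\theta=a$ has $p\ge1/N$. Comparing with it shows that the maximizer has $\E\log(N+\sigma^2)\ge\log P$, and so $\sigma^2\ge P-N_+$.

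Choose the unit of $X$ so that $t^*=1$. Then $t\in[1/\kappa,\kappa]$, $N_+\ge1$ and $\rho:=d^2/c\le\sigma^{-2}$. From (\ref{eq:K}),
\[
v=\frac1{c(1+\rho t)},\qquad
p-\sigma^{-2}=t-\frac{\rho(t-1)^2}{1+\rho t}=1+z,\qquad
z=\frac{(1+\rho)(t-1)}{1+\rho t},
\]
and $\E z=0$. For constants $x,b\in(0,1)$, take $\underline p=\sigma^{-2}+x$, $1/\bar v=c(1+\rho/x)$ and $w=(1-b)\bar v$. Then (A1) holds. It remains to check
\[
(1-b)(1+\rho t)\le1+\frac\rho x,\qquad b\le\frac{1-x}{\bar p-\underline p},\qquad
\frac{\epsilon^2}{\bar v}\le\min\{b(p-\underline p),(1-b)(\bar p-p)\},
\]
where $\epsilon^2/\bar v=\rho(1+\rho/x)(t-1)^2/(1+\rho t)^2$.

If $\kappa\le5/4$, then $|z|\le1/4$. Take $x=1/3$, $b=1/2$ and $\bar p=\sigma^{-2}+5/3$. The first two conditions are immediate. In the third, the left side is at most $3z^2\le3/16$ and the right side is at least $5/24$.

If $P\ge13\kappa^2N_+$, then $\rho\le1/(12\kappa^2)$. Take $x=1/(2\kappa)$, $b=1/(4\kappa)$ and $\bar p=\sigma^{-2}+2\kappa$. The first two conditions hold because $\rho t\le b$ and $1-x\ge1/2$. Since $(t-1)^2\le\kappa t$,
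\[
\frac{\epsilon^2}{\bar v}\le\frac{7t}{72\kappa},\qquad
b(p-\underline p)\ge\frac{5t}{48\kappa},\qquad
(1-b)(\bar p-p)\ge\frac{3\kappa}4,
\]
which gives the third.

(b) Suppose first that $\alpha=0$. Then $d=0$ and $g=-a$. For small $\eta>0$ we may replace $g$ by $-(1-\eta)a$ and $\sigma^2$ by $\sigma^2+\eta a^2Q_1$, keeping $\alpha=0$. The rate becomes
\[
\E\,C\Big(\frac{\sigma^2+\eta a^2Q_1}{N+\eta^2a^2q}\Big),
\]
which is larger. So $\alpha\ne0$. As $h\to0$, we have $\sigma^2p\to\sigma^2/(\sigma^2+\alpha^2q)<1$, and Theorem~\ref{thm:main}(b) applies. \hfill$\square$

\section{Applying DPC to a Fading Cognitive Channel}\label{sec:cog}

As in~\cite{PR}, a secondary node $C$ transmits to node $D$ with power $P_C$, while a primary node $A$ transmits with power $P_A$. We model the primary signal as i.i.d.\ Gaussian, so the secondary nodes make no use of its codebook. Node $C$ observes this signal noncausally, through a fixed gain $h_{AC}\ne0$ and noise of power $N_C$. The gain $h_{CD}\ne0$ is fixed. The cross gain $h_{AD}$ fades and is known only at node $D$, whose noise power is $N_D$. This is the channel (\ref{eq:chan}) with
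\[
P=P_C,\quad Q=P_A,\quad N_0=N_D,\quad N_1=N_C/h_{AC}^2,\quad h_1=h_{CD},\quad h_2=h_{AD},
\]
and with a constant $N_2$, possibly infinite. Let $N_-$ be the essential infimum of $N$, and put
\[
\Psi(\theta)=\E\frac{N+N_-}{N+q(a-\theta)^2},\qquad
\Omega(\theta)=\E\log\big(N+q(a-\theta)^2\big).
\]

\begin{thm}\label{thm:cog}
1. If $h_{AD}$ has a symmetric law and $\Psi(0)\ge1$, then for every $P_C$
\begin{equation}
\mathcal C=\E\,C\Big(\frac{P_C}{N+qa^2}\Big).
\label{eq:tin}
\end{equation}
Node $C$ achieves this rate by ignoring its observation.

2. If $h_{AD}$ is bounded and $\Psi>1$ at every minimizer of $\Omega$, then $\mathcal C=R^*$ for all sufficiently large $P_C$. For bounded $h_{AD}$, this condition holds whenever $N_C=0$ and $P_A\Var h_{AD}<N_D$.

3. If $h_{AD}=\pm h$ with equal probabilities, then (\ref{eq:tin}) holds for every $P_C$ if and only if $qa^2\le N$.
\end{thm}

\emph{Proof:} We take the three cases in turn.

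1. By symmetry, $R$ is unchanged when $(g,\theta)$ is replaced by $(-g,-\theta)$. At $g=\theta=0$ it increases with $\sigma$. Hence the test channel $g=\theta=0$, $\sigma^2=P$ is stationary, and its rate is (\ref{eq:tin}). At this point
\[
(p-1/P,\ \epsilon,\ v)=\frac{(1,\ qa,\ qN)}{N+qa^2},
\]
so that $\epsilon^2=(p-1/P)(q-v)=(1/P+1/N-p)v$. Take $\underline p=1/P$, $\bar p=1/P+1/N_-$, $\bar v=q$ and $w=v$. Then (A1) and (A2) hold, and (A3) is the inequality $\Psi(0)\ge1$.

2. Rewrite (\ref{eq:R}) as
\[
2R=\E\log\frac{N+\sigma^2+q(a+g)^2}{N+q(a-\theta)^2+Nq\alpha^2/\sigma^2}.
\]
The numerator is at most $P+O(\sqrt P)$. The choice $g=0$, $\sigma^2=P$ gives
\begin{equation}
2R^*\ge\log P-\min\Omega-o(1).
\label{eq:high}
\end{equation}
So along any sequence of maximizers with $P\to\infty$, we have $\sigma\to\infty$ and $\alpha/\sigma\to0$, and a subsequence of $\theta$ tends to a minimizer $\theta_0$ of $\Omega$. Along this subsequence $K_0\to\diag(0,1/Q_1)$ and, uniformly in $H$,
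\[
(p,\epsilon,v)\to\frac{(1,\ q(a-\theta_0),\ qN)}{N+q(a-\theta_0)^2}.
\]
The limits satisfy $\epsilon^2=p(q-v)=(1/N-p)v$. Choose $\lambda<1$ with $\lambda\Psi(\theta_0)>1$. Take $w=\lambda v$ and $\bar p=1/(\lambda N_-)$, with $\underline p>0$ small and $\bar v$ slightly below $q$. All the admissibility inequalities are uniformly strict in the limit, so they hold for large $P$.

If $N_C=0$, then $N$ is constant. At a minimizer of $\Omega$, Jensen's inequality gives
\[
\Psi\ge2Ne^{-\min\Omega}\ge\frac{2N}{N+q\Var a},
\]
which exceeds $1$ when $P_A\Var h_{AD}<N_D$.

3. Here $N$ is constant, and $\Psi(0)\ge1$ is the same as $qa^2\le N$. If $qa^2>N$, then
\[
\Omega''(0)=2q(N-qa^2)/(N+qa^2)^2<0,
\]
so $\min\Omega<\Omega(0)$. By (\ref{eq:high}), $R^*$ exceeds the right side of (\ref{eq:tin}) for large $P_C$. \hfill$\square$

\subsection{Numerical Results}

Take the values $P_A=10$, $P_C=2$ and $N_C=N_D=h_{CD}=1$ used in~\cite{PR}. Let $h_{AC}=0.5$ and $N_2=\infty$, so that $Q_1=50/7$ and $r=20/7$. For $h_{AD}=\pm h$, the condition in case~3 is $h^2(Q_1-r)\le N_D$, that is, $h^2\le7/30$.

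At $h^2=7/30$, a fixed cross gain of known sign gives capacity $\frac12\log_22.2\approx0.569$ bits by (\ref{eq:PR}). If the sign fades, the capacity is exactly $\frac12\log_21.6\approx0.339$ bits, which is the rate obtained by treating the primary signal as noise.

\end{document}
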